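\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newcommand{\mc}{\mathcal}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{\LARGE \bf A Short Convergence Proof for Robust Federated Q-Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit \texttt{Robust Fed-Q}, an algorithm of Maity and Mitra in which $M$ agents, a small fraction of them adversarial, learn the optimal value function $Q^*$ of a Markov Decision Process through a central server. Our aim is to prove its finite-time guarantee, with the same parameters and rate, from as little as possible. We do so by measuring the sampling noise at the fixed table $Q^*$ instead of at the random iterates. The analysis then reduces to Chebyshev's inequality, a count of buckets, and a scalar recursion. It uses (i) no a priori bound on the iterates, (ii) no conditioning on the past, and (iii) no sub-Gaussian estimates. The guarantee holds on a single event determined by the samples, and hence against all attacks at once.
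\end{abstract}

\section{Introduction}
\label{sec:intro}
In federated reinforcement learning (RL), several agents pool their experience of one environment. With $M$ reliable agents holding $T$ samples each, the error of Q-learning drops from order $1/\sqrt{T}$ to order $1/\sqrt{MT}$~\cite{woo}. Maity and Mitra~\cite{MM} recently showed that such gains can survive when a few agents lie, even with only logarithmically many rounds of communication. The main obstacle in proving this is that the honest agents evaluate their data at the server's current iterate, which is \emph{random and partly steered by the adversary}.

\textbf{The Setting.} We study the algorithm \texttt{Robust Fed-Q} of~\cite{MM} without modification. In each epoch, the agents apply empirical Bellman operators to the current table $Q_k$. The server groups their reports into buckets, averages within each bucket, and moves toward the median of the averages. If a fraction $\varepsilon$ of the agents is adversarial, the main theorem of~\cite{MM} bounds the final error, with high probability, by
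\[
\tilde{O}\left(\frac{1}{(1-\gamma)^{5/2}}\left(\frac{1}{\sqrt{MT}}+\sqrt{\frac{\varepsilon}{T}}\right)\right),
\]
with $\gamma$ the discount factor. The proof there compares the median with the exact Bellman update of $Q_k$. It must therefore first control the size of $Q_k$, and then argue conditionally on the past. This suggests a question.

\emph{Does the theorem require any probabilistic statement about the iterates at all?}

We show that it does not. Our contributions are as follows.

$\bullet$ \textbf{A Simpler Proof.} The average of an honest bucket is a $\gamma$-contraction applied to $Q_k$, \emph{whatever the samples are}. A bucket that would be accurate to within $W$ at $Q^*$ therefore reports a value within $\gamma\|Q_k-Q^*\|_\infty+W$ of $Q^*$. If most buckets are honest and accurate, so is the median. It remains only to count the buckets that are inaccurate at the deterministic table $Q^*$, a question that involves neither the iterates nor the adversary. Section~\ref{sec:analysis} gives the whole argument and uses no lemma of~\cite{MM}.

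$\bullet$ \textbf{The Full Guarantee.} Theorem~\ref{thm:main} recovers every term of~\cite[Theorem~1]{MM}, logarithms included, with an explicit constant. It also covers adversaries who see future samples and choose whom to corrupt accordingly.

\textbf{Related Work.} The ingredients of our proof are known. Our contribution is to show that, combined bucket by bucket, they suffice for the theorem of~\cite{MM}.

$\bullet$ \textbf{Single-Agent RL.} We take from Wainwright's analysis of Q-learning~\cite{wainwright} the idea of using contractivity of the \emph{empirical} Bellman operator, so that noise is evaluated only at $Q^*$. The closest technical precedent is the work of Pananjady and Wainwright~\cite[Section~3.3]{PW}. For policy evaluation from clean data, they show that a median-of-means Bellman operator is a contraction and bound the error of its fixed point. In our setting the adversary's messages need not be a function of $Q_k$, so the server's update need not be a contraction. We use contractivity only inside the honest buckets. Median-of-means was used in RL earlier in~\cite{pazis}.

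$\bullet$ \textbf{Robust Federated RL.} The algorithm and its rate are due to~\cite{MM}, which contains the only earlier proof we know of. A sequel~\cite{MM2} treats asynchronous sampling, improves the dependence on $\varepsilon$, and proves lower bounds. It concerns a different algorithm, which aggregates by a trimmed mean, and it again views the aggregate as an estimate of the Bellman update of $Q_k$.

$\bullet$ \textbf{Robust Estimation and Distributed Learning.} The count in Lemma~\ref{lem:count} is the classical median-of-means calculation; we follow~\cite[Lemma~4.1]{DLLO}, where it is credited to Hsu. Fixing an event on which most buckets are accurate, and then reasoning deterministically about the attack, is the plan used by Chen, Su, and Xu~\cite{CSX} for Byzantine gradient descent. Their event requires uniform convergence over the parameter space, whereas ours concerns one point. A split at the true parameter inside a coordinate-wise median also appears in~\cite{WZL}, for sparse learning.

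\section{Background and Problem Formulation}
We adopt the model and notation of~\cite{MM}. All logarithms are natural.

\textbf{MDP Model.} Consider a Markov Decision Process (MDP) with finite sets $\mc{S}$ of states and $\mc{A}$ of actions, transition laws $\mc{P}(\cdot|s,a)$, discount factor $\gamma\in(0,1)$, and deterministic rewards with $|R(s,a)|\le\bar{R}$, where $\bar{R}\ge1$. Its optimal state-action value function $Q^*$ satisfies the Bellman equation~\cite{puterman}
\begin{equation}
Q^*(s,a)=R(s,a)+\gamma\,\mathbb{E}_{s'\sim\mc{P}(\cdot|s,a)}\Big[\max_{a'}Q^*(s',a')\Big].
\label{eqn:bellman}
\end{equation}
This gives $\|Q^*\|_\infty\le\bar{R}+\gamma\|Q^*\|_\infty$, that is,
\begin{equation}
\|Q^*\|_\infty\le B:=\bar{R}/(1-\gamma).
\label{eqn:B}
\end{equation}

\textbf{Sampling Model.} For every agent $i\in\{1,\dots,M\}$, time $t\in\{1,\dots,T\}$, and pair $(s,a)$, a generative model supplies the reward $R(s,a)$ and a next state $s_{i,t}(s,a)\sim\mc{P}(\cdot|s,a)$. These draws are independent across agents and times.

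\textbf{Corruption Model.} In each round of communication, at most $\varepsilon M$ agents are \emph{corrupted} and send arbitrary real numbers to the server. The others are \emph{honest}. Both the corrupted set and its messages may depend on all the samples, past and future. This includes the model of~\cite{MM}.

\begin{problem}
\label{prob}
Given $\delta\in(0,1)$, bound the $\ell_\infty$ distance between $Q^*$ and the output of \texttt{Robust Fed-Q}, with probability at least $1-\delta$ and regardless of the attack.
\end{problem}

\section{Algorithm}
\label{sec:algorithm}
\textbf{Structure of the Algorithm.} \texttt{Robust Fed-Q}~\cite{MM} starts from $Q_0=0$ and splits the $T=KH$ time-steps into $K$ epochs $I_k=\{kH+1,\dots,(k+1)H\}$, $0\le k<K$. Each epoch has two steps and one round of communication.

$\bullet$ \textbf{Operator Refinement.} An honest agent $i$ applies to $Q_k$ the Bellman operator of the empirical transition law that it observed during $I_k$. Written out, its report for $(s,a)$ is $(\mc{T}_{i,k}Q_k)(s,a)$, where
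\begin{equation}
(\mc{T}_{i,k}Q)(s,a)=R(s,a)+\frac{\gamma}{H}\sum_{t\in I_k}\max_{a'}Q\big(s_{i,t}(s,a),a'\big).
\label{eqn:local}
\end{equation}
The operator $\mc{T}_{i,k}$ depends only on the samples, so it is defined for corrupted agents too.

$\bullet$ \textbf{Robust Aggregation.} The server uses $P$ fixed disjoint buckets $\mc{B}_1,\dots,\mc{B}_P$ of $N=\lfloor M/P\rfloor$ agents each, where
\begin{equation}
P=\Big\lceil 8\varepsilon M+\frac{256}{7}L\Big\rceil,\qquad L:=\log\frac{2|\mc{S}||\mc{A}|T}{\delta}.
\label{eqn:P}
\end{equation}
We assume $M\ge P$, so that the buckets are nonempty; the assumption in~\cite{MM} is $M\ge2P$. For each $(s,a)$, the server computes the mean $\hat{\mu}_{j,k}(s,a)$ of the reports from each bucket $\mc{B}_j$, and then a median $\tilde{d}_k(s,a)$ of these $P$ means. Here a median is any number $m$ such that at least $P/2$ of the means are $\le m$ and at least $P/2$ are $\ge m$. Finally, the server broadcasts
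\begin{equation}
Q_{k+1}=(1-\alpha)Q_k+\alpha\tilde{d}_k.
\label{eqn:update}
\end{equation}

\section{Main Result}
\label{sec:main}
Write $e_k:=\|Q_k-Q^*\|_\infty$. The following answer to Problem~\ref{prob} is~\cite[Theorem~1]{MM}, with its constant made explicit.

\begin{theorem}\label{thm:main}
(\textbf{Convergence of Robust Fed-Q}) Let $\delta\in(0,1)$, and run the algorithm of Section~\ref{sec:algorithm} with
\begin{equation}
K=\Big\lceil\frac{c_1\log(MT)}{1-\gamma}\Big\rceil,\qquad \alpha=\frac{\log(MT)}{(1-\gamma)K},
\label{eqn:params}
\end{equation}
where $c_1>0$ is any constant for which $\alpha\le1$. With probability at least $1-\delta$, for every attack,
\begin{equation}
e_K\le\frac{e_0}{MT}+\frac{C\bar{R}\sqrt{\log(MT)}}{(1-\gamma)^{5/2}\sqrt{T}}\left(\sqrt{\frac{L}{M}}+\sqrt{\varepsilon}\right),
\label{eqn:main}
\end{equation}
where $L=\log(2|\mc{S}||\mc{A}|T/\delta)$ and $C=36\sqrt{c_1+1}$.
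\end{theorem}

The proof is in Section~\ref{sec:analysis}.

\textbf{Discussion.} We compare the two proofs of this bound.

$\bullet$ \textbf{What Is Removed.} The proof in~\cite{MM} passes through four lemmas. The first shows that median-of-means preserves a bound on its honest inputs. The second uses this to bound all iterates by induction. The third is a deviation bound for median-of-means on contaminated sub-Gaussian data, obtained through Hoeffding's inequality. The fourth shows that, given the past, the honest reports are independent and sub-Gaussian, so that the third applies. Our proof has no counterpart of the second or fourth lemma. Of the other two, it keeps only Chebyshev's inequality, a count, and a single use of the definition of a median. The closing recursion is common to both proofs.

$\bullet$ \textbf{One Event for All Attacks.} The conditional argument in~\cite{MM} uses that $Q_k$ and the set of honest agents do not depend on the samples of epoch $k$. The event in Lemma~\ref{lem:count} below mentions neither object, so we need no such independence.

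\section{Analysis}
\label{sec:analysis}
We begin by splitting the error of one bucket. Define its \emph{noise at $Q^*$} by
\[
\xi_{j,k}:=\frac{1}{N}\sum_{i\in\mc{B}_j}\mc{T}_{i,k}Q^*-Q^*.
\]
If all members of $\mc{B}_j$ are honest in epoch $k$, then
\[
\hat{\mu}_{j,k}-Q^*=\frac{1}{N}\sum_{i\in\mc{B}_j}\big(\mc{T}_{i,k}Q_k-\mc{T}_{i,k}Q^*\big)+\xi_{j,k}.
\]
Replacing $Q^*$ by $Q_k$ changes each maximum in~\eqref{eqn:local} by at most $e_k$. Hence, for such a bucket and every $(s,a)$,
\begin{equation}
|\hat{\mu}_{j,k}(s,a)-Q^*(s,a)|\le\gamma e_k+|\xi_{j,k}(s,a)|.
\label{eqn:split}
\end{equation}
Call bucket $j$ \emph{noisy} at $(k,s,a)$ if
\[
|\xi_{j,k}(s,a)|>W:=4B/\sqrt{NH}.
\]
This is a property of the samples alone. Counting noisy buckets is the only probabilistic step.

\begin{lemma}\label{lem:count}
(\textbf{Few Buckets Are Noisy}) With probability at least $1-\delta$, at every triple $(k,s,a)$ fewer than $3P/8$ buckets are noisy.
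\end{lemma}

\begin{proof}
Fix $(k,s,a)$, and let $X=R(s,a)+\gamma\max_{a'}Q^*(s',a')$ with $s'\sim\mc{P}(\cdot|s,a)$. By~\eqref{eqn:bellman} and~\eqref{eqn:B}, $\mathbb{E}[X]=Q^*(s,a)$ and $|X|\le\bar{R}+\gamma B=B$. Each $\xi_{j,k}(s,a)$ is an average of $NH$ independent copies of $X-\mathbb{E}[X]$, so it has mean zero and variance at most $B^2/(NH)$. By Chebyshev's inequality, each bucket is noisy with probability at most $1/16$.

Different buckets use disjoint samples, so these events are independent. There are at most $2^P$ sets of $\lceil3P/8\rceil$ buckets. The probability that one of these sets consists entirely of noisy buckets is therefore at most
\[
2^P\cdot16^{-3P/8}=2^{-P/2}\le e^{-L}\le\frac{\delta}{|\mc{S}||\mc{A}|T},
\]
where we used $P\ge3L$ and $2^{3/2}>e$. Summing over the $K|\mc{S}||\mc{A}|\le T|\mc{S}||\mc{A}|$ triples proves the lemma.
\end{proof}

The rest of the argument is deterministic.

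\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on the event of Lemma~\ref{lem:count}, and fix any attack and any $(k,s,a)$. At most $\varepsilon M\le P/8$ buckets contain a corrupted agent, and fewer than $3P/8$ are noisy. By~\eqref{eqn:split}, more than $P/2$ of the bucket means thus lie within $\gamma e_k+W$ of $Q^*(s,a)$. By the definition of a median, one of these means is $\le\tilde{d}_k(s,a)$ and one is $\ge\tilde{d}_k(s,a)$. As $(s,a)$ was arbitrary,
\[
\|\tilde{d}_k-Q^*\|_\infty\le\gamma e_k+W.
\]
With $\rho:=1-\alpha(1-\gamma)\in(0,1)$, the update~\eqref{eqn:update} now gives
\[
e_{k+1}\le(1-\alpha)e_k+\alpha(\gamma e_k+W)=\rho\,e_k+\alpha W.
\]
By~\eqref{eqn:params}, $\rho^K\le\exp(-\alpha(1-\gamma)K)=1/(MT)$. Therefore
\begin{equation}
e_K\le\rho^Ke_0+\frac{\alpha W}{1-\rho}\le\frac{e_0}{MT}+\frac{4\bar{R}}{(1-\gamma)^2\sqrt{NH}}.
\label{eqn:final}
\end{equation}

It remains to insert the parameters. We have $N\ge M/(2P)$ because $M\ge P$. Since $L\ge\log2$, \eqref{eqn:P} gives $3\le P\le39(L+\varepsilon M)$. In particular $M\ge3$, so $\log(MT)\ge1$. Hence
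\[
\frac1N\le78\Big(\frac{L}{M}+\varepsilon\Big),\qquad
\frac1H=\frac KT\le\frac{(c_1+1)\log(MT)}{(1-\gamma)T}.
\]
Substituting these into~\eqref{eqn:final}, and using $\sqrt{x+y}\le\sqrt{x}+\sqrt{y}$ and $4\sqrt{78}<36$, we obtain~\eqref{eqn:main}.
\end{proof}

\begin{remark}\label{rem:reuse}
(\textbf{Reusing Samples}) Independence between epochs was never used. Suppose that each agent collects its $T$ samples first and uses all of them in every round, so that $I_k=\{1,\dots,T\}$ and $H=T$ in~\eqref{eqn:local}. Then $\xi_{j,k}$ does not depend on $k$, and Lemma~\ref{lem:count} holds with a sum over $(s,a)$ only. With the same $K$ and $\alpha$, \eqref{eqn:final} gives, with probability at least $1-\delta$,
\[
e_K\le\frac{e_0}{MT}+\frac{36\bar{R}}{(1-\gamma)^2\sqrt{T}}\left(\sqrt{\frac{L}{M}}+\sqrt{\varepsilon}\right).
\]
This variant saves a factor of order $\sqrt{\log(MT)/(1-\gamma)}$ in the second term of~\eqref{eqn:main}, with no extra communication.
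\end{remark}

\section{Conclusion}
We proved the convergence theorem for \texttt{Robust Fed-Q} from three facts: honest buckets contract, most buckets are accurate at $Q^*$, and a median lies in any interval that contains a majority. The sampling model enters only through the count in Lemma~\ref{lem:count}. A natural next step is to see whether a similar count shortens the analysis under the Markovian sampling studied in~\cite{MM2}.

\end{document}
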